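\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hg}{\hat\gamma}
\newcommand{\Co}{\operatorname{Co}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Graph minors and plug-and-play stability for networks of 2D one-port elements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized stability conditions make little use of network topology. The information lost in this way is studied for finite libraries of linear one-ports, installed with arbitrary positive ratings and joined by lines of arbitrary positive weights that share a dynamic factor. For scalar (1D) elements, two-bus networks exhibit every instability. For 2D elements, the relevant quantity is the order $h$ of the largest clique minor of the graph. At any one frequency, the worst-case margin on a graph exceeds the margin over all graphs by at most an inverse power of $h$. For a particular set of four 2D elements, the excess is also at least an inverse power of $h$, with a different exponent. It is deduced that a family of test graphs detects exponential instability for every library of stable, strictly proper 2D elements if and only if $h$ is unbounded on the family. In particular, there are four devices that are stable on every planar AC grid with a given uniform $R/X$ ratio, but unstable on a non-planar one.
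\end{abstract}

\section{Introduction}

This paper concerns the extent to which the stability of a network of one-ports depends on the shape of its graph. The model is that of An, Cantoni and Farokhi~\cite{ACF}. A star network of devices is in feedback with a coupling network, whose admittance is a weighted graph Laplacian multiplied by a common dynamic factor. The port variables have dimension $d$. The case $d=2$ covers $dq$ models of AC grids and two-axis mechanical mounts.

In plug-and-play operation, a library of device types is approved before it is known how the devices will be sized and connected. A decentralized condition sees at most local features of the graph. Whatever it approves must therefore be safe on topologies that will never be built, since actual grids tend to be radial or close to planar. Two questions arise. Does a restriction on topology enlarge the set of safe libraries? Can a library be approved for all graphs by examining a restricted family of test networks?

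When ratings and line weights are free, the answers for $d=1$ are no and yes. This follows from the convexity behind the scalar conditions of~\cite{LV06}. In~\cite{ACF}, such conditions are carried over to $d=2$ by covering each $2\times2$ element with four scalars. The main contribution below is that both answers are reversed for $d=2$, and for \emph{every} family of graphs that excludes a minor. This includes radial networks, planar networks, and networks of any bounded genus or treewidth, with no limit on their size. The effect is quantified by upper and lower bounds that are inverse powers of the Hadwiger number.

The lower bound is the difficult part. Four passive elements are chosen, each lossless at one point of the Bloch sphere. Any lightly damped mode is then forced to wind through the buses in the pattern of a three-dimensional crystal. A large clique minor is extracted from this pattern, however uneven the weights and ratings may be.

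Decentralized conditions for block elements include those of~\cite{PV12,HL26,ACF}. Multipliers that are valid for every topology are optimized in~\cite{Gor26}, and conservatism due to limited information is examined in~\cite{PL26}. Converse passivity results such as~\cite{KS} admit an arbitrary passive environment. The closest work on topology is~\cite{JN19} and~\cite{Bac26}. In the former, additive Lyapunov functions are shown to yield neutral supply rates on acyclic graphs. In the latter, the contribution of cycles is isolated for a given lossless grid. Neither compares what a library can do on different families of graphs. In the opposite direction, planar circuits can imitate crossings when reactances of both signs are available~\cite{MS08}. It follows from the results here that no such imitation is possible in general when the lines share one factor. The margin used below is minor-monotone, in the spirit of Colin de Verdi\`ere's parameter~\cite{CdV90}.

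Section~\ref{sec:prelim} collects preliminaries, and Section~\ref{sec:problem} sets up the problem. The theorems are stated in Section~\ref{sec:main}. The four elements are constructed in Section~\ref{sec:elements} and placed in an AC grid in Section~\ref{sec:example}. Open questions are noted in Section~\ref{sec:concl}. The longer proofs are in the appendices.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
Let $[n]:=\{1,\dots,n\}$, $j:=\sqrt{-1}$ and $(x)_+:=\max\{x,0\}$. The Euclidean norm is $|\cdot|$, the convex hull is $\Co$, and $X^*$ and $\bar X$ are the adjoint and entrywise conjugate of $X$. The proper real-rational functions without poles in $\Re s\ge0$ form $\RH$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$, or on the four fixed elements of Section~\ref{sec:elements}.

\subsection{Graphs}
Graphs are finite, simple and non-empty, but need not be connected. A \emph{minor} is obtained by deleting nodes and edges and contracting edges. The \emph{Hadwiger number} $h(G)$ is the largest $n$ for which the complete graph $K_n$ is a minor of $G$. Forests have $h\le2$, and planar graphs have $h\le4$. By a theorem of Kostochka and Thomason~\cite{Kos84,Tho84}, every graph with Hadwiger number at most $h$ has a node of degree at most $Ch\sqrt{\log 2h}$. Removing such nodes in turn gives an orientation with the same bound on all out-degrees.

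Given edge weights $\gamma_{kl}>0$ and node ratings $m_k>0$, let
\[
(\cL u)_k:=\frac1{m_k}\sum_{l\sim k}\gamma_{kl}(u_k-u_l),\quad
\langle u,v\rangle:=\sum_k m_ku_k^*v_k ,
\]
for scalar or vector valued $u,v$. The norm $\|\cdot\|$ refers to this inner product, in which $\cL$ is self-adjoint and positive semidefinite. The \emph{energy} of a function on a weighted graph is the sum over edges of $\gamma_{kl}|u_k-u_l|^2$.

\subsection{Kron reduction}
\label{sec:kron}
Given $M>0$, form $G^+$ by attaching to each node $k$ a pendant \emph{terminal} $k^+$, through an edge of weight $Mm_k$. Terminal data $f$ has a unique extension $\tilde f$ that is harmonic at the nodes of $G$. Its values there are $Pf$, where $P:=M(M+\cL)^{-1}$. The matrix $P$ is self-adjoint, and it is stochastic by the maximum principle.

Kron reduction onto the terminals (see~\cite{DB13}) gives $\cL_M:=M(I-P)$. This is the Laplacian for the same ratings and the symmetric weights $\hg_{kl}:=Mm_kP_{kl}$. It satisfies
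\begin{equation}
0\le\cL_M\le M,\qquad \cL_M(u+\cL u/M)=\cL u .
\label{eq:kron}
\end{equation}
Write
\[
\cE(u,v):=\langle u,\cL_Mv\rangle=\tfrac12\sum_{k,l}\hg_{kl}(u_k-u_l)^*(v_k-v_l)
\]
and $\cE(u):=\cE(u,u)$. Then $\cE(f)$ is the least energy of an extension of $f$ to $G^+$, and it is attained by $\tilde f$.

\section{Problem formulation}
\label{sec:problem}

\subsection{Networks built from a library}
Each line has admittance $\gamma_{kl}F$, where $F$ is a fixed $d\times d$ transfer matrix. The device at bus $k$ has a type $t(k)$, a rating $m_k$, and impedance $Z_{t(k)}/m_k$. As in~\cite{ACF}, only the products $\Phi_i:=Z_iF$ enter the return ratio, which is
\[
L:=\Phi\cL,\qquad \Phi:=\textstyle\bigoplus_k\Phi_{t(k)} .
\]
\begin{assumption}
A \emph{library} is a finite set of strictly proper elements $\Phi_i\in\RH^{d\times d}$ with $\det\Phi_i\not\equiv0$. A \emph{network on $G$} is any choice of positive weights, positive ratings and types.
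\end{assumption}
\begin{definition}
Let $\chi(s):=\det(I+L(s))$. A network is \emph{stable} if $(I+L)^{-1}\in\RH$, that is, if $\chi$ has no zero with $\Re s\ge0$. It has a \emph{growing mode} if $\chi$ has a zero with $\Re s>0$.
\end{definition}
\begin{definition}
A family $\cG$ of graphs is \emph{decisive} in dimension $d$ if every library that has a growing mode on some graph also has one on a graph in $\cG$.
\end{definition}

\subsection{A worst-case margin}
Let $\cA=\{A_i\}$ be a finite set of complex $d\times d$ matrices, and put $A:=\bigoplus_kA_{t(k)}$. Define
\[
\sigma(G):=\inf\frac{\|(\cL+A)u\|}{\|u\|},\qquad \sigma_*:=\inf_G\sigma(G),
\]
where the first infimum is over all networks on $G$ and all $u\ne0$. If $A_i=\Phi_i(s)^{-1}$ at some point $s$, then $1/\sigma(G)$ is the worst-case gain of $(I+L(s))^{-1}\Phi(s)$. Perturbations of the $A_i$ of norm below $\sigma(G)$, even if they differ between buses, cannot make a network on $G$ singular at $s$. The number $\sigma_*$ is the largest margin that can be claimed without knowledge of the graph.

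\begin{lemma}
\label{lem:minor}
Let $H$ be a minor of $G$. Then $\sigma(G)\le\sigma(H)$. If a library has a growing mode on $H$, then it has one on $G$.
\end{lemma}

Appendix~\ref{app:minor} contains the proof. Taking $H$ to be one node shows that $\sigma(G)\le\max_i\|A_i\|$.

\section{Main results}
\label{sec:main}

\subsection{Margins and clique minors}
\begin{theorem}
\label{thm:margin}
\begin{enumerate}
\item[(i)] If $d=1$, then $\sigma(G)=\sigma_*$ for every $\cA$ and every graph $G$ with an edge.
\item[(ii)] For every $d$, every $\cA$ with $\max_i\|A_i\|\le1$, and every $G$,
\[
\sigma(G)-\sigma_*\le C\,h(G)^{-1/(2d^2+4d+6)} .
\]
\item[(iii)] There is a set $\cA$ of four $2\times2$ matrices such that, for every $G$,
\[
c\,h(G)^{-81}\le\sigma(G)\le C\,h(G)^{-1}.
\]
In particular, $\sigma_*=0$ for this set.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) are proved in Appendix~\ref{app:upper}. The lower bound in (iii) is proved in Appendix~\ref{app:lower}, and the upper bound in Appendix~\ref{app:dyn}. The constant in (ii) does not depend on the number of elements. Thus, for each $d\ge2$, the greatest possible value of topological information lies between two inverse powers of $h(G)$. (For $d>2$, pad the matrices in (iii) with a large multiple of the identity, and rescale.)

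\subsection{Stability and test families}
\begin{theorem}
\label{thm:dyn}
There are $\Phi_1,\dots,\Phi_4\in\RH^{2\times2}$ of order $O(s^{-2})$ at infinity, and $\epsilon_0>0$, with the following properties. For $0<\epsilon\le\epsilon_0$, the elements $\Phi_i^\epsilon(s):=\Phi_i(s-\epsilon)$ form a library, and:
\begin{enumerate}
\item[(a)] if $h(G)\le c\,\epsilon^{-1/162}$, then every network on $G$ is stable;
\item[(b)] if $h(G)\ge C/\epsilon$, then some network on $G$ has a growing mode;
\item[(c)] a growing mode occurs on a finite cover of $K_4$, with all weights and ratings equal to one, and with type $i$ at the buses above node $i$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:dyn} for the proof.

\begin{theorem}
\label{thm:dich}
For $d=1$, a family $\cG$ is decisive if and only if some member has an edge. For $d\ge2$, it is decisive if and only if $\sup_{G\in\cG}h(G)=\infty$.
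\end{theorem}
\begin{proof}
Let $d=1$, and suppose $\chi(s)=0$. Then $e=-\Phi(s)f$ and $f=\cL e$ for some $e\ne0$. Since $f\ne0$,
\[
\textstyle\sum_km_k|f_k|^2\Phi_{t(k)}(s)=-\langle e,\cL e\rangle<0 .
\]
By Carath\'eodory's theorem for planar cones, $-1=c_1\Phi_i(s)+c_2\Phi_{i'}(s)$ for some $c_1,c_2>0$, possibly with $i=i'$. The network on $K_2$ with these types, unit weight and ratings $1/c_1,1/c_2$ then has $\chi(s)=0$. Lemma~\ref{lem:minor} transfers a growing mode from $K_2$ to any graph with an edge. Edgeless graphs have $L=0$, so they miss the growing modes of the library $\{-1/(s+1)\}$.

Let $d\ge2$. If $h$ is unbounded on $\cG$, then every graph is a minor of some member, and Lemma~\ref{lem:minor} applies. Otherwise, choose $\epsilon$ so that Theorem~\ref{thm:dyn}(a) covers all of $\cG$. The library $\{\Phi_i^\epsilon\oplus(s+1)^{-1}I_{d-2}\}$ is then stable throughout $\cG$, but has a growing mode by Theorem~\ref{thm:dyn}(c).
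\end{proof}

\section{Choosing the elements}
\label{sec:elements}

\subsection{Four points on the Bloch sphere}
For unimodular $\lambda=(\lambda_1,\lambda_2,\lambda_3)$ and $n\in\Z^3$, let $\lambda^n:=\lambda_1^{n_1}\lambda_2^{n_2}\lambda_3^{n_3}$ and
\[
S=S(\lambda):=\begin{bmatrix}
1&1&1&1\\ 1&1&\lambda_1&\bar\lambda_3\\ 1&\bar\lambda_1&1&\lambda_2\\ 1&\lambda_3&\bar\lambda_2&1
\end{bmatrix}.
\]
Given $x_1,\dots,x_4\in\C^2$, put
\[
x_{ii'}:=x_i-S_{i'i}x_{i'},\qquad b_i:=\textstyle\sum_{i'\ne i}x_{ii'} .
\]

\begin{lemma}
\label{lem:four}
There exist $\lambda$ and $x_i,w_i\in\C^2$, $i\in[4]$, such that:
\begin{enumerate}
\item[(P1)] $w_i^*x_{i'}+x_i^*w_{i'}=S_{ii'}$ for all $i,i'$;
\item[(P2)] any two of the $x_i$ are independent over $\C$, and for each $i$ the three vectors $x_{ii'}$, $i'\ne i$, are independent over $\R$;
\item[(P3)] $\Im(x_i^*b_i)=0$ and $\Re(w_i^*b_i)=0$ for all $i$;
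\item[(P4)] $|\lambda^n-1|\ge c|n|^{-3}$ for all $n\in\Z^3\setminus\{0\}$.
\end{enumerate}
\end{lemma}

The construction is in Appendix~\ref{app:four}. Expanding with (P1) gives, for all $\alpha,\alpha'\in\C$,
\begin{equation}
2\Re\big[(\alpha w_i-\alpha'w_{i'})^*(\alpha x_i-\alpha'x_{i'})\big]=|\alpha-S_{ii'}\alpha'|^2 .
\label{eq:mono}
\end{equation}
So $\alpha x_i\mapsto\alpha w_i$ is monotone on four complex lines, and is tight only at prescribed relative phases. It plays the role of an expansive motion in rigidity theory~\cite{CDR03}.

\subsection{Dynamic elements}
Let $D_i$ be the orthogonal projector onto $x_i^\perp$. Since $x_i^*b_i$ is real, there is a Hermitian $R_i$ with $R_ix_i=-b_i$. Write $R_i=R_i'+jR_i''$, with $R_i'$ real symmetric and $R_i''$ real skew-symmetric. Let $k_0:=1+\max_i\|R_i'\|$,
\[
g_\pm(s):=\frac{2(s\pm j)}{s\pm j+2},\qquad g_0(s):=\frac{s^2+1}{s^2+s+1},
\]
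and define the real-rational matrices
\begin{align*}
A_i(s):={}&k_0(s^2+1)I+R_i'+sR_i''\\
&+s\big(g_+(s)D_i+g_-(s)\bar D_i+g_0(s)I\big).
\end{align*}
Each describes a planar gyroscopic oscillator with passive, frequency-dependent damping. The elements in Theorem~\ref{thm:dyn} are $\Phi_i(s):=A_i(s)^{-1}$. The matrices in Theorem~\ref{thm:margin}(iii) are
\begin{equation}
A_i:=A_i(j)=(R_i-D_i)+jD_i,\qquad A_ix_i=-b_i .
\label{eq:Ai}
\end{equation}

\section{Example: planar AC grids, uniform $R/X$ lines}
\label{sec:example}
Take the line model of~\cite{ACF},
\[
F(s)=\begin{bmatrix}s/\omega_0+\varrho&-1\\1&s/\omega_0+\varrho\end{bmatrix}^{-1},
\]
with $R/X$ ratio $\varrho>0$. Fix $\epsilon$ so that Theorem~\ref{thm:dyn}(a) covers $h\le4$. The four impedances $Z_i:=\Phi_i^\epsilon F^{-1}$ are stable and strictly proper. Every planar grid built from them is stable, whatever its size, line lengths and device ratings. Nevertheless, they have a growing mode on a non-planar grid with three identical lines at each bus.

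Consequently, any condition on the library alone that guarantees stability on all graphs must reject these devices. Such a condition cannot be necessary for stability on planar grids, whichever multipliers it uses.

Local knowledge of the graph does not remove the difficulty. The network on $K_4$ with one device of each type, unit weights and unit ratings is planar, and hence stable. By Theorem~\ref{thm:dyn}(c), it is rejected by every sound test that gives the same verdict on a network and its covers. (This use of covers goes back to Angluin~\cite{Ang80}.) The condition in~\cite[Thm.~2]{ACF} is such a test, since it involves only the device, degree and incident weights at each bus.

\begin{remark}
The value of $\epsilon$ supplied by the proof is very small, and the devices are constructed for the purpose. No claim is made about the size of the effect for commercial inverters.
\end{remark}

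\section{Conclusion}
\label{sec:concl}
With common line dynamics and free weights and ratings, topology is immaterial for 1D one-ports. For 2D one-ports, every bound on clique minors makes additional libraries safe, and the greatest possible gain in margin lies between two inverse powers of that bound. Three questions remain: (i) the sharp exponent in Theorem~\ref{thm:margin}; (ii) tractable conditions that exploit radial or planar structure; and (iii) the size of the effect for practical device models.

\appendices

\section{Proof of Lemma~\ref{lem:minor}}
\label{app:minor}
It suffices to undo one operation, starting from a network on $H$. Adding an isolated node gives a direct sum. An added edge can be given a weight that tends to zero. Continuity of the residual and Hurwitz's theorem then give the two claims, since $\chi(\infty)=1$.

Now let $H$ arise by contracting $\{k,l\}$ to a node $o$. Give $k$ and $l$ the type of $o$ and half of its rating each. Share the weight of every edge of $H$ among the corresponding edges of $G$. Let $\Pi$ be the orthogonal projector onto $\{u:u_k=u_l\}$, and $\Pi':=I-\Pi$. Both commute with $A$ and $\Phi$. Then $\cL=\cL_0+\xi\Pi'$, where $\xi$ is proportional to $\gamma_{kl}$, and $\Pi\cL_0\Pi$ is the Laplacian of the network on $H$. For $u=\Pi u$,
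\[
(\cL+A)(u-\xi^{-1}\Pi'\cL_0u)\to(\Pi\cL_0\Pi+A)u
\]
as $\xi\to\infty$, which gives $\sigma(G)\le\sigma(H)$. Block expansion gives $\xi^{-d}\chi_G\to\det(\Phi_{t(o)})\chi_H\not\equiv0$, locally uniformly in $\Re s>0$. Hurwitz's theorem completes the proof.

\section{Proof of Theorem~\ref{thm:margin}(i) and (ii)}
\label{app:upper}

\subsection{Scalar elements}
Let $\zeta$ be the point of $\Co(\cA)+[0,\infty)$ nearest the origin. For $\|u\|=1$, the number $\langle u,(\cL+A)u\rangle$ lies in this set, so $\sigma_*\ge|\zeta|$.

Moving left to the boundary of the polygon $\Co(\cA)$ gives $\zeta=\vartheta A_i+(1-\vartheta)A_{i'}+\tau$, with $0<\vartheta<1$, $\tau\ge0$, and possibly $i=i'$. Let $a:=A_i-\zeta-\delta$ and $a':=A_{i'}-\zeta-\delta$. These are non-zero for small $\delta>0$. Choose $1/m_1=\vartheta|a|^2$, $1/m_2=(1-\vartheta)|a'|^2$ and $1/\gamma=\tau+\delta$. Then
\[
\frac1{m_1a}+\frac1{m_2a'}+\frac1\gamma=0,
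\]
so the two-bus network with elements $a,a'$ is singular. Hence $\sigma(K_2)\le|\zeta|+\delta$. Let $\delta\to0$ and apply Lemma~\ref{lem:minor}.

\subsection{Compression to a small network}
Fix a small $\delta>0$, and put $M:=1/\delta$ and $\theta:=\delta^2$. Take a network and a unit $u$ with residual at most $\sigma_*+\delta$. Replace each element by a nearest member of a $\delta$-net in $\cA$. At most $C\delta^{-2d^2}$ types remain, the residual is at most $\sigma_*+2\delta$, and $\|\cL u\|\le3$.

Let $T:=\cL_M+A$, so that $\|T\|\le2/\delta$. Let $u'$ be the normalization of $u+\delta\cL u$. By~\eqref{eq:kron}, $\|Tu'\|\le\sigma_*+C\delta$. Define $n_k\ge0$ by $n_k^2:=\sum_lP_{kl}|u_l'|^2$, so that $\|n\|=1$. Let $v_k:=u_k'$ if $|u'_k|\ge\theta n_k$, and $v_k:=0$ otherwise. Then $\|v-u'\|\le\theta$ and $\|Tv\|\le\sigma_*+C\delta$.

Put $R:=\theta^{-3}$. Let $\Omega_\tau$ be multiplication by the indicator of $\{k:\tau\le\log|v_k|<\tau+R\}$. Then
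\[
\Omega_\tau T\Omega_\tau v=\Omega_\tau Tv+M\Omega_\tau P(I-\Omega_\tau)v .
\]
Suppose $\log|v_k|$ lies in this window, at distance at least $2\log(1/\theta)$ from its ends. Every $l$ outside the window then satisfies $|v_l|\le\theta^2|v_k|+\theta^2|v_l|^2/|v_k|$. Therefore,
\[
|(P(I-\Omega_\tau)v)_k|\le\theta^2|v_k|+\theta n_k .
\]
The other windows containing $k$ correspond to a set of $\tau$ of measure at most $4\log(1/\theta)$, and for them the left side is at most $n_k$. Thus
\[
R^{-1}\!\int\|\Omega_\tau P(I-\Omega_\tau)v\|^2d\tau\le C\theta^2 .
\]
Also $R^{-1}\int\|\Omega_\tau v\|^2d\tau=\|v\|^2$ and $R^{-1}\int\|\Omega_\tau Tv\|^2d\tau\le\|Tv\|^2$. So for some $\tau$, $\Omega_\tau v\ne0$ and
\[
\|\Omega_\tau T\Omega_\tau v\|\le(\sigma_*+C\delta)\|\Omega_\tau v\| .
\]
Round the non-zero values of $\Omega_\tau v$, with relative error at most $\theta$, to a set of at most $CR\theta^{-2d}$ vectors. The result $v'$ satisfies $\|\Omega_\tau Tv'\|\le(\sigma_*+C\delta)\|v'\|$.

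Take two copies of the network with weights $\hg$, carrying $v'$ and $-v'$. Merge buses that have the same type and the same non-zero value. Merge all buses with value zero into one bus of any type. In each merger, add the ratings and the weights. The residual at a merged bus is the rating-weighted mean of the residuals of its members. At the zero bus it vanishes, because the two copies cancel. By Jensen's inequality, the new network has relative residual at most $\sigma_*+C\delta$. It has at most $C\delta^{-(2d^2+4d+6)}$ buses, so it is a minor of any $G$ for which $h(G)$ is at least this number. Lemma~\ref{lem:minor} gives (ii), with small $h(G)$ covered by $\sigma(G)\le1$.

\section{Proof of Lemma~\ref{lem:four}}
\label{app:four}
Begin with $\lambda^\circ:=(j,j,j)$, and let $x_i,w_i$ be the columns of
\begin{align*}
X&:=\begin{bmatrix}1&1&1&-j\\1&-1&2+j&-1+2j\end{bmatrix},\\
W&:=\frac12\begin{bmatrix}1-j&1-j&0&0\\0&0&1-j&1+j\end{bmatrix}.
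\end{align*}
Multiplication gives $W^*X+X^*W=S(\lambda^\circ)$, which is (P1). The four rows of $X$ and $W$ are independent, so $S(\lambda^\circ)$ is invertible. The vectors $x_{ii'}$, in order of increasing $i'$, are
\[
\begin{array}{llll}
i=1:&(0,2),&(0,-1-j),&(1+j,2-2j),\\
i=2:&(0,-2),&(1+j,-2+2j),&(0,1+j),\\
i=3:&(0,1+j),&(1-j,2+2j),&(2,0),\\
i=4:&(-1-j,-2+2j),&(0,-1+j),&(-2j,0).
\end{array}
\]
Hence (P2) holds. For Hermitian $Q=\left[\begin{smallmatrix}q&z\\\bar z&q'\end{smallmatrix}\right]$, let $\Psi(Q):=(\Im(x_i^*Qb_i))_{i\in[4]}$. Its first two entries are
\[
q-3q'\pm2\Im((1-j)z),
\]
and its last two are
\[
3q'-q\mp2\Im((1+j)z).
\]
So $\Psi$ has rank three, and its kernel is spanned by $\operatorname{diag}(3,1)$.

Now let $\lambda$ be close to $\lambda^\circ$. The map $T\mapsto T^*S(\lambda^\circ)T$ into the Hermitian matrices is a submersion at $I$. So $S(\lambda)=T^*S(\lambda^\circ)T$ for some $T$ close to $I$. Replacing $X,W$ by $XT,WT$ gives (P1) for $\lambda$ and preserves (P2). For any vectors $y_i$,
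\[
\textstyle\sum_iy_i^*b_i=\sum_{i<i'}(y_i-S_{i'i}y_{i'})^*x_{ii'} .
\]
Taking $y_i=Qx_i$ shows that the entries of $\Psi(Q)$ sum to zero. By continuity, $\Psi$ therefore still has rank three, it maps onto the zero-sum hyperplane, and its kernel contains some $Q>0$. Taking $y_i=w_i$ and using~\eqref{eq:mono} shows that $(\Re(w_i^*b_i))_i$ lies in this hyperplane. It thus equals $-\Psi(Q')$ for some Hermitian $Q'$.

Replace $w_i$ by $w_i+jQ'x_i$. This preserves (P1) and makes $\Re(w_i^*b_i)=0$. Then replace $(x_i,w_i)$ by $(Q^{1/2}x_i,Q^{-1/2}w_i)$. Now (P1)--(P3) all hold.

Finally, take $\lambda_\ell:=j\exp(2\pi j\,2^{\ell/4}/n_0)$ for a large integer $n_0$. For $n\ne0$, write $\lambda^n=\exp(2\pi j\vartheta)$ with $|\vartheta|\le1/2$. Then $4n_0\vartheta$ is a non-zero element of $\Z[2^{1/4}]$ with coefficients of size $O(|n|)$. Its field norm is a non-zero integer, and its three other conjugates are $O(|n|)$. This gives (P4).

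\section{Proof of the lower bound in Theorem~\ref{thm:margin}(iii)}
\label{app:lower}
Let $h:=h(G)$. Pendant nodes do not raise the Hadwiger number above $\max\{h,2\}$. So there is a positive integer $\Delta\le Ch\sqrt{\log2h}$ such that every minor of $G^+$ has an orientation with out-degrees at most $\Delta$. Put $N:=5\Delta$.

\subsection{A piece of crystal}
Let $\Lambda:=[4]\times([N]\times[N]\times\{0,1\})$, and call its members \emph{sites}. Sites $(i,n)$ and $(i',n')$ are adjacent if $i\ne i'$ and $\lambda^n=S_{ii'}\lambda^{n'}$. By (P4), with $e_1,e_2,e_3$ the standard basis of $\Z^3$, the edges are
\begin{gather*}
(1,n)\sim(i,n)\ \ (i\ne1),\qquad (2,n+e_1)\sim(3,n),\\
(3,n+e_2)\sim(4,n),\qquad (4,n+e_3)\sim(2,n).
\end{gather*}
This is part of the $K_4$ crystal~\cite{Sun08}. It has no triangle, since the product of the entries of $S$ around a triangle of $K_4$ is $\lambda_\ell^{\pm1}$ or $(\lambda_1\lambda_2\lambda_3)^{\pm1}$.

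A \emph{row} consists of the sites with $n_3=0$ and a given $n_1$. A \emph{column} consists of those with $n_3=1$ and a given $n_2$. Each is connected and has $4N$ sites, and every row is joined to every column by an edge. So $\Lambda$ has diameter at most $CN$. By (P4), there is $r=cN^{-3}\le1/2$ such that distinct non-adjacent sites satisfy
\begin{equation}
|\lambda^n-S_{ii'}\lambda^{n'}|\ge3r .
\label{eq:sep}
\end{equation}

Suppose that, for some network on $G$,
\[
\|u\|=1,\qquad \|(\cL+A)u\|\le\eta^8,\qquad 0<\eta\le r .
\]
It is shown below that $\eta\ge cN^{-10}$. This gives $\sigma(G)\ge cN^{-80}\ge ch^{-81}$, as required.

\subsection{Phase locking}
Let $\hat u_k=\alpha_kx_{t(k)}$ be the orthogonal projection of $u_k$ onto $\C x_{t(k)}$. Put $\hat b_k:=\alpha_kb_{t(k)}$ and $\hat w_k:=\alpha_kw_{t(k)}$. By~\eqref{eq:Ai},
\[
\|u-\hat u\|^2=\Im\langle u,(\cL+A)u\rangle\le\eta^8,
\]
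and $A\hat u=-\hat b$. Also $\|\cL u\|\le C$.

Use Section~\ref{sec:kron} with $M:=\eta^{-4}$. Put $y:=\cL u-\hat b$ and $z:=u+\cL u/M-\hat u$. Then $\|y\|,\|z\|\le C\eta^4$, so $\cE(z)\le C\eta^4$. By~\eqref{eq:kron},
\begin{equation}
\cL_M(\hat u+z)=\hat b+y .
\label{eq:bal}
\end{equation}
Pairing with $\hat u+z$ gives $\cE(\hat u)\le C$. When $t(k)\ne t(l)$, (P2) gives $|\hat u_k-\hat u_l|\ge c(|\alpha_k|+|\alpha_l|)$. Therefore,
\[
\sum_{t(k)\ne t(l)}\hg_{kl}|\alpha_k|^2\le C,\qquad \cE(\hat w)\le C .
\]
Define the symmetric phase defect $d_{kl}:=|\alpha_k-S_{t(k)t(l)}\alpha_l|$. Pair~\eqref{eq:bal} with $\hat w$, and use~\eqref{eq:mono} and (P3), to obtain
\[
\tfrac14\sum_{k,l}\hg_{kl}d_{kl}^2=\Re\langle\hat w,y\rangle-\Re\cE(\hat w,z)\le C\eta^2 .
\]
Now set
\begin{align*}
p_k&:=m_k+\textstyle\sum_{l:t(l)\ne t(k)}\hg_{kl},\\
p'_k&:=m_k|y_k|^2+\textstyle\sum_l\hg_{kl}(d_{kl}^2+|z_k-z_l|^2).
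\end{align*}
The estimates so far give $\sum_k(|\alpha_k|^2p_k+\eta^{-2}p'_k)\le C$.

\subsection{Fixing an amplitude}
For $\beta\in\C\setminus\{0\}$ and a site $a=(i,n)$, let
\[
f_a(k):=\big(1-r^{-1}|\alpha_k/\beta-\lambda^n|\big)_+\quad\text{if }t(k)=i,
\]
and $f_a(k):=0$ otherwise. By~\eqref{eq:sep}, these functions have disjoint supports. The supports lie in $\cI:=\{k:1/2\le|\alpha_k/\beta|\le2\}$.

Some type carries at least a quarter of $\sum_km_k|\alpha_k|^2\ge c$. Fix a site $o$ of this type, and let $\mu_o:=\sum_km_kf_o(k)^2$. Integration over $\beta$ with respect to area gives
\[
\int\mu_o\ge cr^2,\qquad
\int|\beta|^{-2}\sum_{k\in\cI}(|\alpha_k|^2p_k+\eta^{-2}p'_k)\le C .
\]
So there is a $\beta$ at which $\mu_o>0$ and the second integrand is at most $Cr^{-2}\mu_o$. Divide $\alpha,y,z$ by this $\beta$, and divide all weights and ratings by $\mu_o$. This preserves~\eqref{eq:bal}. From now on $\beta=1$, $\mu_o=1$, and
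\begin{equation}
\sum_{k\in\cI}p_k\le E,\qquad\sum_{k\in\cI}p'_k\le E\eta^2,\qquad E:=Cr^{-2}.
\label{eq:budget}
\end{equation}

Two consequences are needed. First, let $g$ be bounded by $C$ and supported in $\cI$. Suppose that on each type it is a $C/r$-Lipschitz function of $\alpha_k$. Then~\eqref{eq:budget} and $\eta\le r$ give
\begin{equation}
\cE(g)\le CE .
\label{eq:lip}
\end{equation}
This applies to $f_a/\bar\alpha$ and to every signed sum of distinct $f_a$.

Second, define
\[
\nu_{aa'}(k):=f_a(k)\sum_l\hg_{kl}f_{a'}(l),\qquad \kappa_{aa'}:=\sum_k\nu_{aa'}(k).
\]
If $a,a'$ are distinct and non-adjacent, then $f_a(k)f_{a'}(l)>0$ implies $d_{kl}\ge r$, by~\eqref{eq:sep}. Adjacent sites have different types. Hence
\begin{equation}
\sum_{a\ne a',\,a\not\sim a'}\kappa_{aa'}\le\frac{E\eta^2}{r^2},\qquad
\sum_{a\ne a'}\kappa_{aa'}\le2E .
\label{eq:kappa}
\end{equation}

\subsection{Clusters and their currents}
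Extend each $f_a$ harmonically to $\tilde f_a\ge0$ on $G^+$, and put $\phi:=\sum_a\tilde f_a$. Label each node where $\phi>0$ by a site $a$ that maximizes $\tilde f_a$ there. An \emph{$a$-cluster} is a connected component of the subgraph induced by the nodes with label $a$. If $f_a(k)>0$, then $k^+$ has label $a$. For an $a$-cluster $U$, define
\[
\mu(U):=\sum_{k^+\in U}m_kf_a(k)^2,\quad \nu_{aa'}(U):=\sum_{k^+\in U}\nu_{aa'}(k).
\]
The claim of this step is that, for adjacent $a=(i,n)$ and $a'=(i',n')$,
\begin{equation}
\sum_{a\text{-clusters }U}|\nu_{aa'}(U)-\mu(U)|\le CE\eta/r .
\label{eq:equal}
\end{equation}

Let $\rho$ equal $1$ or $-1$ on each $a$-cluster, and zero elsewhere, and write $\rho_k$ for its value at $k^+$. The function $\rho\,(2\tilde f_a-\phi)_+$ extends the terminal data $\rho f_a$. Where $2\tilde f_a>\phi$ the label is $a$, so $\rho$ has the same value at any two adjacent such nodes. The energy of this extension is therefore at most that of $2\tilde f_a-\phi$. By~\eqref{eq:lip}, $\cE(\rho f_a)\le CE$.

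By (P2), there is $\xi\in\C^2$ such that $\Re(\xi^*x_{ii''})$ is one for $i''=i'$ and zero for the other $i''\ne i$. In particular, $\Re(\xi^*b_i)=1$. Put
\[
v_k:=\rho_kf_a(k)^2\,\xi/\bar\alpha_k ,
\]
with $v_k:=0$ where $f_a(k)=0$. This is a product of two bounded functions, each with $\cE$ at most $CE$. So $\cE(v)\le CE$.

Pair~\eqref{eq:bal} with $v$. The terms containing $y$ and $z$ are $O(E\eta)$, by~\eqref{eq:budget} and the Cauchy--Schwarz inequality. Further, $\Re\langle v,\hat b\rangle=\sum_km_k\rho_kf_a(k)^2$.

In $\cE(v,\hat u)$, pairs with both buses of type $i$ contribute $O(E\eta)$, since for them $|\hat u_k-\hat u_l|=|x_i|d_{kl}$. For $t(k)=i\ne t(l)$,
\[
\hat u_k-\hat u_l=\alpha_kx_{i\,t(l)}+O(d_{kl}).
\]
By~\eqref{eq:budget}, the sum of $\hg_{kl}d_{kl}$ over such pairs with $k\in\cI$ is at most $E\eta$. It follows that
\[
\sum_{k}\sum_{l:t(l)=i'}\hg_{kl}\rho_kf_a(k)^2=\sum_km_k\rho_kf_a(k)^2+O(E\eta).
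\]
If $t(k)=i$ and $t(l)=i'$, adjacency gives $|f_a(k)-f_{a'}(l)|\le d_{kl}/r$. So the left side equals $\sum_k\rho_k\nu_{aa'}(k)+O(E\eta/r)$. A suitable choice of signs yields~\eqref{eq:equal}.

\subsection{Currents pass between touching clusters}
On the part of $G^+$ where $\phi>0$, put $q_a:=\tilde f_a/\phi$, and $q_B:=\sum_{a\in B}q_a$ for $B\subset\Lambda$. Multiply the weight of each edge $\{k,l\}$ by $\phi(k)\phi(l)$. This is Doob's transform, under which the $q_a$ are harmonic away from the terminals. At a terminal, one $q_a$ equals one and the others vanish.

Regard each edge as a unit interval, on which the $q_a$ are affine. A dot denotes the derivative along edges. Integrals and the norm $\|\cdot\|_2$ refer to length multiplied by the new weight. Summation by parts gives $\int\dot g\dot q_a=0$ for every continuous, piecewise smooth $g$ that vanishes at the terminals. It also gives $\int\dot q_a\dot q_{a'}=-\kappa_{aa'}$ for $a\ne a'$. Since $q_\Lambda=1$, \eqref{eq:kappa} implies $\|\dot q_B\|_2^2\le2E$ for every $B$.

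Fix adjacent $a,a'$. The Wronskian $J:=q_a\dot q_{a'}-q_{a'}\dot q_a$ is constant on each edge. Multiplied by the new weight, it is the flow
\[
\gamma_{kl}\big(\tilde f_a(k)\tilde f_{a'}(l)-\tilde f_{a'}(k)\tilde f_a(l)\big)
\]
from $k$ to $l$, where $\gamma$ denotes the original weights of $G^+$. This flow is conserved away from the terminals. Its sources are $\nu_{aa'}$ and its sinks are $\nu_{a'a}$. The ratio $q_{a'}/(q_a+q_{a'})$ strictly increases in the direction of flow. So the flow is acyclic, and it decomposes into weighted paths from sources to sinks.

Call a path \emph{good} if all its nodes have label $a$ or $a'$. The ratio is at most $1/2$ at label $a$ and at least $1/2$ at label $a'$. A good path therefore runs through one $a$-cluster, crosses an edge, and then runs through one $a'$-cluster.

It remains to bound the weight of the other paths. Let $B$ consist of the sites other than $a,a'$ that are not adjacent to $a$. Let $B'$ consist of the remaining sites other than $a,a'$. No member of $B'$ is adjacent to $a'$, since $\Lambda$ has no triangle. Put
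\[
\theta:=(2q_B-q_a)_+,\qquad\theta':=(2q_{B'}-q_{a'})_+ .
\]
Both vanish at the start of every path. At a node with a third label, the largest of $q_a,q_{a'},q_B,q_{B'}$ is attained by $q_B$ or $q_{B'}$, and is at least $1/4$. So $\theta+\theta'\ge1/4$ there. The paths that are not good thus have total weight at most
\[
4\int|J|\,(|\dot\theta|+|\dot\theta'|).
\]

The function $g:=\min\{q_a,2q_B\}$ vanishes at the terminals. At each point, one of $q_a-g$ and $2q_B-g$ is zero, so $\int(\dot q_a-\dot g)(2\dot q_B-\dot g)=0$. Expanding, and using~\eqref{eq:kappa}, gives
\[
\|\dot g\|_2^2=-2\int\dot q_a\dot q_B\le2E\eta^2/r^2 .
\]
Testing the harmonic function $q_{a'}$ against $g^2q_{a'}$ gives the Caccioppoli inequality $\|g\dot q_{a'}\|_2\le2\|\dot g\|_2$. Where $\theta>0$, one has $q_a=g$, and so $|J|\le g|\dot q_{a'}|+|\dot g|$. Hence
\[
\int|J||\dot\theta|\le3\|\dot g\|_2\|\dot\theta\|_2\le CE\eta/r .
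\]
The same bound holds for $\theta'$.

Let $\omega(U,U')$ be the total weight of the good paths from the $a$-cluster $U$ to the $a'$-cluster $U'$. It is non-zero only if an edge of $G^+$ joins $U$ to $U'$. Combining the last bound with~\eqref{eq:equal} gives
\begin{equation}
\sum_U\Big|\mu(U)-\sum_{U'}\omega(U,U')\Big|\le\delta:=C\eta r^{-3},
\label{eq:couple}
\end{equation}
and likewise with the roles of $U$ and $U'$ exchanged.

\subsection{Counting}
For a row or column $T$, a \emph{$T$-block} is a connected component of the subgraph of $G^+$ induced by the nodes with labels in $T$. For a $T$-block $V$ and $a\in T$, let $\mu_a(V)$ be the sum of $\mu(U)$ over the $a$-clusters in $V$. Touching clusters with labels in $T$ lie in the same block. So~\eqref{eq:couple} gives
\[
\textstyle\sum_V|\mu_a(V)-\mu_{a'}(V)|\le2\delta
\]
for adjacent $a,a'\in T$. Fix one site of $T$, and write $\mu(V)$ for the corresponding value. Then $\sum_V|\mu_a(V)-\mu(V)|\le8N\delta$ for all $a\in T$. Similarly, since $\mu_o=1$ and $\Lambda$ has diameter at most $CN$, the total mass of every label is $1+O(N\delta)$.

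Suppose that $N\delta$ is smaller than a suitable constant. Then the total mass of the $T$-blocks lies in $[7/8,9/8]$ for every $T$. For a row $T$ and a column $T'$, take the edge of $\Lambda$ that joins them, and sum its weights $\omega$ over blocks. This gives non-negative weights on touching pairs $(V,V')$. Each of their two marginals differs from $\mu$ by at most $1/8$ in $\ell^1$. In particular, their total is at least $3/4$.

The blocks are disjoint and connected, so their adjacency graph is a minor of $G^+$. Orient it with out-degrees at most $\Delta$. Let $\mu(T\to T')$ be the mass of the $T$-blocks that have a $T'$-block as an out-neighbour. The pairs oriented from $T$ to $T'$ carry weight at most $\mu(T\to T')+1/8$, and similarly in the other direction. Therefore,
\[
\mu(T\to T')+\mu(T'\to T)\ge1/2 .
\]
Sum over the $N^2$ pairs $(T,T')$. Each block is counted at most $\Delta$ times, so $N^2/2\le\Delta\cdot2N\cdot9/8$. This contradicts $N=5\Delta$. Hence $N\delta\ge c$, and $\eta\ge cr^3/N\ge cN^{-10}$.

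\section{Proof of Theorem~\ref{thm:dyn} and the upper bound in Theorem~\ref{thm:margin}(iii)}
\label{app:dyn}

\subsection{Stability}
Write $A(s):=\bigoplus_kA_{t(k)}(s)$. For $\Re s\ge0$, one has $\Re g_\pm(s)\ge0$ and $\Re g_0(s)\ge|g_0(s)|^2$. These follow from $1/g_\pm=1/2+1/(s\pm j)$ and $1/g_0=1+s/(s^2+1)$. Also $k_0I+R_i'\ge I$. Taking the real part of $\langle u,(\cL+A(s))u\rangle/s$ therefore gives
\begin{equation}
\|(\cL+A(s))u\|\ge|s|\big(k_0\Re s+|g_0(s)|^2\big)\|u\| .
\label{eq:passive}
\end{equation}
This holds for any self-adjoint $\cL\ge0$.

Let $\sigma:=\sigma(G)$ for the matrices~\eqref{eq:Ai}, and consider a network on $G$. Within distance $c\sigma$ of $\pm j$, the least singular value of $\cL+A(s)$ is at least $\sigma/2$, by perturbation and conjugate symmetry. Within distance $c$ of zero it is at least $1/2$, since $A(0)\ge I$. Elsewhere in $\Re s\ge0$, one has $|g_0(s)|\ge c\sigma$, and~\eqref{eq:passive} applies. So the least singular value is at least $c\sigma^2(1+|s|)$ throughout $\Re s\ge0$.

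For $\epsilon\le1/4$ and $\Re s\ge0$,
\[
\|A_i(s-\epsilon)-A_i(s)\|\le C\epsilon(1+|s|).
\]
Thus $\cL+A(s-\epsilon)$ is invertible on $\Re s\ge0$ whenever $0\le\epsilon\le c\sigma^2$. By Appendix~\ref{app:lower}, this holds if $\epsilon\le c\,h(G)^{-162}$.

Taking $G$ to be one node shows that $\Phi_i^\epsilon\in\RH^{2\times2}$ for $0\le\epsilon\le\epsilon_0$. These elements are $O(s^{-2})$ at infinity, and so they form a library. Part (a) now follows from
\begin{equation}
\chi(s)=\det\Phi^\epsilon(s)\,\det(\cL+A(s-\epsilon)).
\label{eq:chi}
\end{equation}

\subsection{Instability}
For unimodular $\lambda'$, define a self-adjoint $\cL_{\lambda'}\ge0$ on $(\C^2)^4$ by
\[
(\cL_{\lambda'}y)_i:=\textstyle\sum_{i'\ne i}\big(y_i-S(\lambda')_{i'i}\,y_{i'}\big).
\]
On this space let $A(s):=\bigoplus_iA_i(s)$. By~\eqref{eq:Ai}, $(\cL_\lambda+A(j))x=0$.

Given $n\ge1$, choose $\lambda'$ whose entries are $n$th roots of unity, with $|\lambda'-\lambda|\le C/n$. Let $G_n$ have nodes $(i,\beta)$, where $i\in[4]$ and $\beta^n=1$. Join $(i,\beta)$ to $(i',S(\lambda')_{i'i}\beta)$ for each $i'\ne i$. This is a cover of $K_4$ with $4n$ nodes. Give $(i,\beta)$ type $i$, and use unit weights and ratings. On functions of the form $u_{(i,\beta)}=\beta y_i$, the Laplacian of $G_n$ acts as $\cL_{\lambda'}$.

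Taking $y=x$ gives $\sigma(G_n)\le C/n$. Since $G_n$ is a minor of $G$ whenever $h(G)\ge4n$, the upper bound in Theorem~\ref{thm:margin}(iii) follows.

The rational matrix $(\cL_\lambda+A(s))^{-1}$ has a pole at $j$. The pole is simple, by~\eqref{eq:passive} with $s-j$ real and positive. After reducing $\epsilon_0$, the norm of this matrix is therefore at most $C/\epsilon$ on the circle $|s-j|=\epsilon/2$. Take $n:=\lceil C/\epsilon\rceil$ with $C$ large. Then
\[
(1-\tau)\cL_\lambda+\tau\cL_{\lambda'}+A(s)
\]
is invertible on the circle for all $\tau\in[0,1]$. By the argument principle, $\det(\cL_{\lambda'}+A(s))$ has a zero $s_1$ inside the circle. By~\eqref{eq:chi}, $s_1+\epsilon$ is a zero of $\chi$ for the network on $G_n$, and its real part exceeds $\epsilon/2$. This proves (c), and Lemma~\ref{lem:minor} gives (b).

\end{document}
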